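# A Terminating and Complete Strategy for Deriving One-Pass Constraint Logic Programs from Pattern Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a strategy for transforming constraint logic programs with negation into deterministic, definite programs that read a list once and keep a fixed number of values. It applies to *pattern specifications*. These are Boolean combinations of statements saying that some items of the list satisfy a constraint, where positions are tested for order and congruence only. Items are tuples of reals with polynomial constraints, or tuples of integers with Presburger constraints. We prove that the strategy terminates and is complete. If an equivalent one-pass program exists, the strategy derives one by the unfold/fold rules of Fioravanti, Pettorossi, and Proietti. Otherwise it reports failure, and every summary of a list prefix from which the answer can be recovered by constraints needs linearly many numbers. The problem becomes undecidable if specifications may use the first position and the successor of a position, or one quantifier alternation.

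## 1 Introduction

In the transformational approach to programming [5,18], one writes a program that is evidently correct and then improves it in small steps. *Rules* say which steps are allowed, and *strategies* say which steps to take. Ideally, a strategy should reach an efficient program whenever there is one, and stop with a negative answer when there is none.

Fioravanti, Pettorossi, and Proietti [9] gave rules for constraint logic programs with locally stratified negation, including the unfolding and folding of negative literals. They left automatic strategies for future work, and named the derivation of deterministic programs as one of the goals. Their first application is, up to notation, the following.

*Example 1.* The predicate $r$ holds of a list of numbers iff no item in an even position is smaller than an item in an odd position:

$$r(L)\leftarrow list(L)\wedge\neg p(L)$$
$$p(L)\leftarrow X<X'\wedge occurs(X,I,L)\wedge even(I)\wedge occurs(X',J,L)\wedge\neg even(J)$$

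This program examines all pairs of items. A derivation guided by hand, in which four predicates are invented, turns it into a program that scans the list once and remembers two numbers [9, Section 5.1]. If $X<X'$ is changed to $X=X'$, no fixed number of values suffices (see Section 5).

We ask whether such derivations can be found automatically, and whether the hopeless cases can be recognized. The second question cannot be answered by trying a fixed number of new definitions.

*Example 2.* Let $c$ be a positive integer. Consider the property that all items lie in $[0,c]$ and any two differ by at least 1. It can be checked by storing at most $c+1$ items. Until $c$ items have been read, however, it looks like the property without the upper limit $c$, for which no bound exists.

Our main result (Theorem 1) answers both questions for pattern specifications, over real arithmetic and over Presburger arithmetic. For these specifications:

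1. It is decidable whether an equivalent one-pass program exists.
2. If one exists, then one can be derived automatically by the rules of [9]. The derived program stores only items of the input. Thus accumulators that hold computed values never make more specifications solvable.
3. If none exists, then linearly many registers are needed, even if their contents are computed in an arbitrary way, as long as the answer is obtained from them by constraints.

Theorem 2 shows that two natural enlargements of the class are undecidable. We give no bound on the running time of the strategy.

Section 2 fixes the terminology. Section 3 describes the strategy, and Section 4 establishes its termination and completeness. Section 5 contains examples, and Section 6 compares our results with earlier work. The longer proofs are in the Appendices.

## 2 Preliminaries

### 2.1 Programs and Transformation Rules

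The set $D$ of *numbers* is one of the following:

- $\mathbb R$, where constraints are first order formulas over $+,\times,<$ and rational constants;
- $\mathbb Z$, where constraints are first order formulas over $+,<$ and integer constants.

Both theories are decidable and have effective quantifier elimination (over $\mathbb Z$, with congruences). An *item* is an element of $D^d$, for a given $d\geq1$. Programs are sorted, and list variables range over finite lists of items. We write $uv$ for the concatenation of two lists and $|u|$ for the length of $u$.

For local stratification and for the perfect model $M(P)$ we refer to [9]. We use the following cases of the rules of that paper, with their original numbers.

- **R1** introduces a non-recursive clause for a new predicate, whose atoms get the least stratum that the body allows. **R2** discards definitions that the predicate of interest does not need.
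- **R3** and **R4** unfold a positive and a negative literal, respectively. We apply R4 only when the defining clauses have no local variables.
- **R5** replaces an instance of the body of a clause introduced by R1 with the matching instance of its head. **R6** replaces $\neg A$ with $\neg K$, where $K\leftarrow A$ was introduced by R1 and $K$ and $A$ have the same variables.
- **R7** applies laws. Law (1) adds a clause whose body contains $A\wedge\neg A$. Law (6) merges $H\leftarrow c\wedge A\wedge G$ and $H\leftarrow c\wedge\neg A\wedge G$ into $H\leftarrow c\wedge G$. Law (7) adds or removes a clause with an unsatisfiable constraint. Law (9) splits a constraint into cases. We use without mention the laws that reorder literals, simplify constraints, and eliminate equations.
- **R9** adds, and **R10** removes, a constraint which is implied in the perfect model by the rest of the body.

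All clauses must be locally stratified w.r.t. one fixed function $\sigma$. A transformation sequence is *admissible* if every clause used by R5 is unfolded by R3, and R2 is applied only at the end. Seki showed that a condition of this kind does not by itself ensure correctness when R4 is present [17] (see also [13, Example 2]). We will therefore prove the correctness of our final programs directly.

### 2.2 Pattern Specifications

Fix a modulus $m\geq1$, and let *Lib* be the following program, where $0\le j<m$:

$$\begin{array}{ll}
list([\,])\leftarrow & list([X|L])\leftarrow list(L)\\
occurs(X,I,[Z|L])\leftarrow I=1\wedge X=Z\quad & occurs(X,I+1,[Z|L])\leftarrow I\geq1\wedge occurs(X,I,L)\\
mod_0(I)\leftarrow I=0 & mod_{(j+1)\bmod m}(I+1)\leftarrow I\geq0\wedge mod_j(I)
\end{array}$$

**Definition 1.** [Pattern Specification] Let $s,k\geq1$, and let $Y$ be a possibly empty tuple of number variables. A *pattern specification* *Spec* consists of *Lib* and:

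(i) finitely many clauses for the *patterns* $p_1,\ldots,p_s$, each of the form
$$p_i(L,Y)\leftarrow c(X_1,\ldots,X_h,Y)\wedge e\wedge occurs(X_1,I_1,L)\wedge\ldots\wedge occurs(X_h,I_h,L)\wedge G$$
where $h\leq k$, $c$ is any constraint, $e$ is a Boolean combination of comparisons $I_a<I_b$, and $G$ is a conjunction of literals $mod_j(I_a)$ and $\neg mod_j(I_a)$;

(ii) finitely many clauses $bad(L,Y)\leftarrow G$, where $G$ is a conjunction of literals $p_i(L,Y)$ and $\neg p_i(L,Y)$;

(iii) the clause $r(L,Y)\leftarrow list(L)\wedge\neg bad(L,Y)$.

The program *Spec* is stratified, and $r$ can be any Boolean combination of the patterns. The tuple $Y$ plays the role of an output. We write $r(u,y)$ to mean that this atom belongs to $M(\mathit{Spec})$. For every $n$ we can compute a constraint $acc_n$ that defines $r(u,y)$ on lists of length $n$, by enumerating the choices of positions. Throughout, we put
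$$g=2sk+1.$$

### 2.3 One-Pass Programs and Summaries

**Definition 2.** [One-Pass Program] A *one-pass program* consists of one clause $r(L,Y)\leftarrow q_0(t,L,Y)$, where $t$ is a tuple of constants, and finitely many clauses of the forms
$$q(S,[\,],Y)\leftarrow c(S,Y)\qquad\qquad q(S,[X|L],Y)\leftarrow c(S,X,S')\wedge q'(S',L,Y)$$
where $S$ and $S'$ are tuples of number variables, called *registers*. Every predicate $q$ has at most one clause of the first form. For given values of $S$ and $X$, at most one of its clauses of the second form applies, with at most one value of $S'$.

The program is *selective* if $S'$ is always a subsequence of the variables $S,X$. It is a one-pass program *for Spec* if it defines the same relation $r$ as *Spec*.

A selective program is definite, has no local variables, and has mutually exclusive clauses. Hence it is deterministic in the sense of [9].

Our lower bound holds in a much more liberal model.

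**Definition 3.** [Summary] Let $f:\mathbb N\to\mathbb N$ be non-decreasing. A *summary of size $f$* is any function $st$ that maps each list $u$ to a tuple in $D^{f(|u|)}$ and has the following property. For all $n$ and $j$ there is a constraint $dec_{n,j}$, with arbitrary constants from $D$, such that
$$r(uv,y)\ \text{ iff }\ dec_{n,j}(st(u),v,y)\qquad\text{whenever }|u|=n\text{ and }|v|=j.$$

We do not require $st$ to be computable, and we do not limit the size of $dec_{n,j}$. A summary of size $dn$ always exists. A one-pass program for *Spec* gives a summary of constant size: $st(u)$ consists of the registers reached after reading $u$, together with a number that identifies the current predicate or signals failure.

## 3 The Determinization Strategy

The *type* $tp(u,y)$ is the set of patterns that hold of $(u,y)$. It determines whether $r(u,y)$ holds, and accordingly we call a type *accepting* or not. A *match* of a pattern is a tuple of positions that satisfies the body of one of its clauses.

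Deleting $m$ consecutive items changes neither the order of the remaining positions nor their residues modulo $m$. Thus:

> (M) After such a deletion, the matches are exactly the old matches that avoid the deleted positions.

We write $u\sim u'$ if $r(uv,y)\leftrightarrow r(u'v,y)$ for all $v$ and $y$. A *test* is a pair $z=(v,y)$ with $|v|<gm$, and $tp(u,z)$ stands for $tp(uv,y)$.

**Proposition 1.** [Short Tests] *If $u\not\sim u'$, then there is a test $z$ such that exactly one of $tp(u,z)$ and $tp(u',z)$ is accepting. Hence, for lists of given lengths, $u\sim u'$ is defined by a computable constraint.*

*Proof.* Take $(v,y)$ distinguishing $u$ from $u'$, with $v$ as short as possible. Choose one match for each pattern in $tp(uv,y)$ and one for each pattern in $tp(u'v,y)$. These matches use at most $2sk$ positions of $v$. If $|v|\geq gm$, then some $m$ consecutive positions of $v$ are unused. By (M), deleting them preserves both types, which contradicts the choice of $v$. So $u\sim u'$ is the conjunction, for $j<gm$, of the formulas $\forall v\,\forall y\,(acc_{|u|+j}(uv,y)\leftrightarrow acc_{|u'|+j}(u'v,y))$. ∎

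A *block* is a list of $m$ items, and a *word* is a concatenation of blocks.

**Definition 4.** [Finitary Specification] A word $w$ is *irreducible* if deleting any one of its blocks gives a word $w'\not\sim w$. *Spec* is *finitary* if, for some $B\geq1$, no word of $B$ blocks is irreducible.

For a given $B$, this condition is decidable by Proposition 1. We will show in Section 4 that the existence of $B$ is decidable too.

**Determinization Strategy.** *Input*: a pattern specification *Spec*.

*Step 1.* Decide whether *Spec* is finitary (Proposition 6). If it is not, answer NO.

*Step 2.* Find the least $B$ as in Definition 4, and let $\ell=Bm$. For a tuple $S,X$ of $\ell$ item variables, let $S^{i}$ be that tuple without its $i$-th block. Compute a constraint $c_i(S,X)$ saying that $i$ is the least number with $S^i\sim(S,X)$.

*Step 3.* Derive the following program *Det*, as described in the proof of Proposition 2. In the clauses for $new_n$, the tuple $S$ consists of $n$ item variables.

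$$\begin{array}{lll}
1.& r(L,Y)\leftarrow new_0(L,Y)\\
2.& new_n(S,[\,],Y)\leftarrow acc_n(S,Y)&(0\le n<\ell)\\
3.& new_n(S,[X|L],Y)\leftarrow new_{n+1}(S,X,L,Y)&(0\le n<\ell-1)\\
4.& new_{\ell-1}(S,[X|L],Y)\leftarrow c_i(S,X)\wedge new_{\ell-m}(S^i,L,Y)\quad&(1\le i\le B)
\end{array}$$

After quantifier elimination, *Det* performs a bounded number of arithmetic operations per item.

**Proposition 2.** [Derivation] *If Spec is finitary, then Det is a selective one-pass program for Spec, and an admissible transformation sequence from Spec to Det can be computed.*

*Proof.* The constraints $c_i$ are mutually exclusive. By the choice of $B$ they are also exhaustive, and $c_i$ implies $S^i\sim(S,X)$. By induction on $|v|$, the atom $new_n(u,v,y)$ belongs to $M(\mathit{Det})$ iff $r(uv,y)$. This proves the first claim.

For the derivation we use the following strata:

- $0$ for $occurs$ and $mod_j$, and $1$ for the patterns;
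- $2+|u|$ for $bad(u,y)$;
- $\omega$ for $list$, $r$, and $new_n$.

The definitions of $list$, of $bad$, and of the predicates below $bad$ stay unchanged until the final applications of R2. A clause whose body uses only these predicates and is false in $M(\mathit{Spec})$ can be *removed*, by adding the constraint *false* with R9 and then applying law (7). If it is locally stratified, it can also be *inserted*, by law (7) followed by R10.

For $n<\ell$ we introduce by R1 the clause
$$\delta_n:\quad new_n(S,L,Y)\leftarrow list(L)\wedge\neg bad([S|L],Y)$$
and we unfold it w.r.t. $list(L)$. We get:
$$\alpha_n:\quad new_n(S,[\,],Y)\leftarrow\neg bad([S],Y)$$
$$\beta_n:\quad new_n(S,[X|L],Y)\leftarrow list(L)\wedge\neg bad([S,X|L],Y)$$

*Clauses 1 and 3.* We fold the clause for $r$ using $\delta_0$. For $n<\ell-1$, we fold $\beta_n$ using $\delta_{n+1}$.

*Clauses 2.* We add $acc_n(S,Y)$ to $\alpha_n$ by R9. We insert $new_n(S,[\,],Y)\leftarrow acc_n(S,Y)\wedge bad([S],Y)$, and we merge the two clauses by law (6).

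*Clauses 4.* By law (9) we split $\beta_{\ell-1}$ into the clauses $H\leftarrow c_i\wedge list(L)\wedge\neg A$, where $H$ is its head and $A$ is $bad([S,X|L],Y)$. Fix $i$, and let $A_i$ be $bad([S^i|L],Y)$. In $M(\mathit{Spec})$, the constraint $c_i$ implies $A\leftrightarrow A_i$.

We introduce $K\leftarrow A$, where $K$ is the new atom $aux_i(S,X,L,Y)$, and we replace $\neg A$ with $\neg K$ by negative folding. By law (1) we add $K\leftarrow A_i\wedge\neg A_i$. This clause is locally stratified, because $K$ has the stratum of $A$ and the list in $A_i$ is shorter than the list in $A$. Negative unfolding of $\neg K$ now gives:
$$H\leftarrow c_i\wedge list(L)\wedge\neg A\wedge\neg A_i\qquad\qquad H\leftarrow c_i\wedge list(L)\wedge\neg A\wedge A_i$$
We remove the second clause and insert $H\leftarrow c_i\wedge list(L)\wedge A\wedge\neg A_i$. Law (6) yields $H\leftarrow c_i\wedge list(L)\wedge\neg A_i$, which we fold using $\delta_{\ell-m}$.

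Finally, R2 discards all other definitions. Only the clauses $\delta_n$ were used by R5, and each of them was unfolded by R3. ∎

## 4 Termination and Completeness of the Strategy

It remains to show that Step 1 is effective and that the answer NO is justified. The argument has three parts. (i) From long irreducible words we extract regular configurations, called selectors. (ii) We show that selectors force every summary to have linear size. (iii) We reduce the existence of selectors to a decidable question about a single constraint.

Given a word $w$ and a set $E$ of block numbers, $w[E]$ denotes the word formed by the blocks in $E$, in their original order. By (M), for every test $z$:

> (L) $tp(w[E],z)$ is the union of the types $tp(w[E'],z)$ with $E'\subseteq E$ and $|E'|\leq k$. In particular, it grows with $E$.

**Definition 5.** [Selector] A *selector of size $N$* consists of:

- a word $w$;
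- non-empty sets $R,C_1,\ldots,C_N$ of block numbers, with $|R|\leq2kg$ and $|C_i|\leq g$;
- tests $z_1,\ldots,z_N$ whose lists have a common length;
- two types $T^+$ and $T^-$, exactly one of which is accepting.

Writing $w_J$ for $w[R\cup\bigcup_{j\in J}C_j]$, we require that, for all $J\subseteq\{1,\ldots,N\}$ and all $i$,
$$tp(w_J,z_i)=T^+\ \text{ if } i\in J,\qquad tp(w_J,z_i)=T^-\ \text{ if } i\notin J.\tag{S}$$

Thus any set $J$ can be encoded by a word of length $O(|J|+1)$, however large $N$ is, and the tests read $J$ back.

**Proposition 3.** *If Spec is not finitary, then it has selectors of every size.*

This is proved in Appendix A.

**Proposition 4.** [Linear Lower Bound] *If Spec has selectors of every size, then the size $f$ of every summary satisfies $f(n)\geq\lfloor n/(gm)\rfloor-2k$ for all $n$.*

*Proof.* We use the following counting fact.

> (C) Let $\theta(x,z)$ be a constraint, with $x$ ranging over $D^q$. For any $z_1,\ldots,z_N$, the vector of truth values $(\theta(x,z_i))_{i\leq N}$ takes $O(N^q)$ values. The implicit constant depends only on $\theta$.

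Over $\mathbb R$, this follows by quantifier elimination from the theorem that $N$ polynomials of bounded degree in $q$ variables realize $O(N^q)$ sign vectors [14]. Over $\mathbb Z$, eliminate the quantifiers and fix the residues of $x$ modulo the moduli that occur. There are boundedly many choices, and each one fixes the truth values of the congruences. The same theorem then applies to the linear inequalities.

Let $t=\lfloor n/(gm)\rfloor-2k$, and assume $t\geq1$. In a selector of size $N$, the $\binom Nt$ words $w_J$ with $|J|=t$ have length at most $n$. By (S), they give pairwise different vectors of answers to $z_1,\ldots,z_N$. Each of these vectors is computed from $st(w_J)$ by one of the finitely many constraints $dec_{n',j}$ with $n'\leq n$ and $j<gm$. By (C), $\binom Nt=O(N^{f(n)})$. Letting $N$ grow, we get $t\leq f(n)$. ∎

**Definition 6.** [Chain] Let $\Phi(x_1,\ldots,x_h)$ be a constraint, where the $x_i$ are tuples of equal length. A *$\Phi$-chain* is a sequence $(a_i)$ such that $\Phi(a_{i_1},\ldots,a_{i_h})$ holds whenever $i_1<\ldots<i_h$. We call $\Phi$ *unbounded* if it has chains of every finite length.

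**Proposition 5.** *Over $\mathbb R$ and over $\mathbb Z$, it is decidable whether a constraint is unbounded.*

Over $\mathbb R$, the case where each $x_i$ is a single variable is due to Bukh and Matoušek [4], who left the case of tuples open. We need tuples even when $d=1$. Since we know of no published proof, we give one in Appendices B and C.

**Proposition 6.** *It is decidable whether a pattern specification is finitary.*

*Proof.* A finitary specification has a summary of constant size, by Proposition 2. Hence, by Propositions 3 and 4, *Spec* is not finitary iff it has selectors of every size. There are finitely many choices of $T^+$, $T^-$, and the common length of the tests, so we may treat each choice separately.

It suffices to require (S) when $|J\cup\{i\}|\leq k+1$. Indeed, by (L), $tp(w_J,z_i)$ is the union of the types $tp(w_{J'},z_i)$, where $J'$ ranges over the subsets of $J$ such that $|J'\cup\{i\}|\leq k+1$ and $J'\cap\{i\}=J\cap\{i\}$.

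We represent the index $i$ by a tuple $a_i$ that lists the blocks in $R$ with their numbers, the blocks in $C_i$ with their numbers, and the test $z_i$. By repeating entries, we give these tuples a fixed length. Let $\Phi(x_1,\ldots,x_{k+1})$ state that:

- the parts describing $R$ coincide;
- blocks that carry the same number are equal;
- (S) holds for all $J$ and $i$ within $\{1,\ldots,k+1\}$, when blocks are arranged by increasing number.

This is a constraint, as one sees by distinguishing cases on the order of the numbers. A selector of size $N$ gives a $\Phi$-chain of length $N$. Conversely, a $\Phi$-chain of length $N\geq k+1$ gives a selector of size $N$, whose word consists of all its blocks, sorted by number. Proposition 5 now applies. ∎

Propositions 1–6 yield our main result.

**Theorem 1.** [Termination and Completeness] *Let Spec be a pattern specification over $\mathbb R$ with polynomial constraints, or over $\mathbb Z$ with Presburger constraints. The Determinization Strategy terminates on Spec, with one of two outcomes.*

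*(i) It returns an admissible transformation sequence from Spec to a selective one-pass program for Spec.*

*(ii) It answers NO. Then every summary has size $f(n)\geq\lfloor n/(gm)\rfloor-2k$, and there is no one-pass program for Spec.*

*Proof.* Step 1 terminates by Proposition 6. If *Spec* is finitary, Step 2 terminates by Proposition 1, and Proposition 2 gives (i). Otherwise Propositions 3 and 4 give the bound in (ii). This bound excludes summaries of constant size, and hence one-pass programs. ∎

The restrictions of Definition 1 on positions and on quantifiers cannot simply be dropped.

**Theorem 2.** [Undecidable Extensions] *Over either domain, the existence of a one-pass program is undecidable in each of the following cases:*

*(i) pattern clauses may also contain the constraints $I_a=1$ and $I_b=I_a+1$;*

*(ii) $r$ is given by a sentence with prefix $\forall^*\exists^*$, or by one with prefix $\exists^*\forall^*$, whose quantifiers range over positions and whose atoms are comparisons of positions and constraints on items.*

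*Proof.* Take a deterministic two-counter machine, started with empty counters. An item consists of a time, a configuration, and a number called its *label*. Let $init(X)$ say that $X$ has time 0 and the initial configuration. Let $step(X,X')$ say that $X'$ has the next time and the next configuration. Let $r$ hold of the initial segments of the run that have pairwise distinct labels.

This property is expressible as in (i), by forbidding a wrong first item, a wrong step, and equal labels. It is also expressed by the $\forall^*\exists^*$ sentence saying that times are distinct, labels are distinct, and every item satisfies $init$ or follows by $step$ from an earlier item.

If the machine halts, the accepted lists have bounded length, and a one-pass program can store them entirely. Suppose that it does not halt. Label the first $n$ configurations with any $n$-element set $J\subseteq\{1,\ldots,N\}$. The next configuration with label $i$ is accepted iff $i\notin J$. By (C), every summary has $f(n)\geq n$. So a one-pass program exists iff the machine halts.

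For the prefix $\exists^*\forall^*$, take the negated sentence. One-pass programs can be complemented, by sending all failing cases to a new predicate and negating the constraints for the empty list. ∎

The same argument shows that Proposition 5 cannot be avoided. The property "the list is a $\Phi$-chain with pairwise distinct labels" is a pattern specification, and it has a one-pass program iff $\Phi$ is not unbounded.

## 5 Examples of Use of the Strategy

In the following examples we determine the outcome of the strategy by hand.

### 5.1 Even and Odd Positions

Example 1 is a pattern specification with $m=2$. The $\sim$-class of a non-empty word is determined by its largest item in an odd position and its smallest item in an even position. Among three blocks, one can be deleted without changing these two values. Hence $B\leq3$, and the derived program stores at most five items. The program of [9] stores two, so the strategy does not minimize the number of registers.

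With $X=X'$ in place of $X<X'$, the word $[1,0,2,0,\ldots,n,0]$ is irreducible for every $n$. Indeed, the continuation $[-1,i]$ is rejected exactly when the $i$-th block is present. The answer is NO.

### 5.2 An Output Value and a Nonlinear Constraint

Let $p_1$ say that $X_1-X_2=Y$ for some positions $I_1<I_2$, and let $p_2$ say the same of $X_1-X_2>Y$. Then $p_1\wedge\neg p_2$ specifies that $Y$ is the largest drop in the list. The class of a list with at least two items is determined by its maximum and its largest drop. Three items witness these values, so $B\leq4$.

Now let items be points $(a,b)$ of the real plane. Let $r$ forbid six points whose vectors $(1,a,b,a^2,ab,b^2)$ have a non-zero determinant. Then $r$ says that all points lie on one, possibly degenerate, conic. The class of a list is determined by the span of its vectors, so $B\leq7$.

### 5.3 The Diameter of a Set of Points

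Let $r(L,Y)$ say that no two points of the real plane occurring in $L$ are at distance greater than $Y$. For the maximum norm, the four extreme coordinates determine the class of a list, and $B\leq5$.

For the Euclidean norm the answer is NO. Take distinct points $a_1,\ldots,a_n$ on an open half of the unit circle, and append $-a_i$. The only pair at distance 2 is $a_i,-a_i$. So a value of $Y$ slightly below 2 detects the presence of $a_i$, and the word is irreducible.

## 6 Related Work and Conclusions

The rules that we use, and the question of automating them, come from [9]. Strategies for reducing nondeterminism were given for logic programs in [12] and for constraint logic programs in [7]. They accept more general inputs than ours, but they do not decide whether a one-pass program exists. The synthesis method of [8] works for the monadic logic WS1S, whose models carry no numerical data. Wang et al. [19] synthesize online algorithms from offline programs by decomposition and search, without deciding whether one exists.

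The closest result that we know is due to Arasu et al. [1]; see also [16]. They decide whether a conjunctive query over data streams, with comparisons of attributes and constants, can be evaluated in bounded memory, and they prove linear lower bounds in the other cases. Theorem 1 establishes such a dichotomy in the presence of negation, order and congruences on positions, and arbitrary polynomial or Presburger constraints. It also provides a derivation by transformation rules. The models of output and memory differ, so neither result formally contains the other. The boundary drawn by Theorem 2 resembles the one known for the satisfiability of array properties [3].

Several ideas in our proofs are borrowed. The relation $\sim$ is the Myhill–Nerode equivalence. Step 1 of Appendix C is a version, for indiscernible sequences, of Pór's universality theorem for vector sequences [15], which extends a lemma of Rosenthal used in [4]. Deciding signs by dominant terms follows [4] and [15]. The criterion in Appendix B adapts the characterization of reachability in continuous Petri nets by Fraca and Haddad [10]. Infinite chains for binary linear constraints are treated in [2]. That is a different question, since a constraint may have chains of every finite length and no infinite chain.

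We leave open the complexity of the decision problem and the minimization of the number of registers. It would also be interesting to decide whether a fixed number of passes suffices, or one pass with nondeterministic guesses.

## 7 Appendices

### 7.1 Appendix A

*Proof of Proposition 3.* Fix $N$, and take an irreducible word $w$ with sufficiently many blocks. Let $w^i$ be $w$ without its $i$-th block. By Proposition 1, for each $i$ there is a test $z_i$ such that exactly one of $tp(w,z_i)$ and $tp(w^i,z_i)$ is accepting.

By (L), at most $sk$ blocks suffice to produce each of these two types. Let $E_i$ consist of these blocks and $i$. Then $|E_i|\leq g$ and, for every set $E$:

(a) if $E_i\subseteq E$, then $tp(w[E],z_i)=tp(w,z_i)$;

(b) if $E_i-\{i\}\subseteq E$ and $i\notin E$, then $tp(w[E],z_i)=tp(w^i,z_i)$.

By the pigeonhole principle and Ramsey's theorem, there is a set $H$ of $N+2k$ block numbers with the following properties.

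1. For $i\in H$, the length of the list in $z_i$ and the types $T_1=tp(w,z_i)$ and $T_2=tp(w^i,z_i)$ do not depend on $i$.
2. For distinct $i,j\in H$, we have $i\notin E_j$.
3. For $i_1<\ldots<i_{2k+1}$ in $H$, the type $T_0=tp(w[\bigcup_{a\neq k+1}E_{i_a}],\,z_{i_{k+1}})$ does not depend on the tuple.

To obtain Property 2, colour each pair $i<j$ by the truth values of $i\in E_j$ and $j\in E_i$. On a homogeneous set with more than $g+1$ elements, both must be false.

Let $R$ be the union of the sets $E_j$ for the $k$ smallest and the $k$ largest elements $j$ of $H$. Let $H'$ consist of the other $N$ elements. We claim that, for $i\in H'$:

(c) if $R\subseteq E\subseteq\bigcup_{j\in H-\{i\}}E_j$, then $tp(w[E],z_i)=T_0$.

This type includes $tp(w[R],z_i)=T_0$. Conversely, by (L), each of its patterns is produced by at most $k$ sets $E_j$ with $j\in H-\{i\}$. We can add further elements of $H$ so as to have exactly $k$ on each side of $i$. By Property 3, the pattern belongs to $T_0$.

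Exactly one of $T_1$ and $T_2$ is accepting, so one of them differs from $T_0$ in this respect. If it is $T_1$, put $T^+=T_1$ and $C_i=E_i$ for $i\in H'$. If it is $T_2$, put $T^+=T_2$ and $C_i=E_i-\{i\}$. In both cases put $T^-=T_0$.

For $i\notin J$, (S) follows from (c). For $i\in J$, it follows from (a) in the first case, and from (b) and Property 2 in the second. The sets $C_i$ are non-empty because $T^+\neq T^-$. ∎

### 7.2 Appendix B

The notation of Appendices B and C is independent of that of Definition 1. A *linear system* is a conjunction of inequalities
$$\lambda_{h,0}(s)+\lambda_{h,1}(t_1)+\ldots+\lambda_{h,k}(t_k)>0\qquad(h=1,\ldots,p)$$
where the $\lambda_{h,l}$ are homogeneous linear forms with rational coefficients. It is *unbounded* if, for every $n$, there are real tuples $s,t_1,\ldots,t_n$ such that it holds of $(s,t_{i_1},\ldots,t_{i_k})$ whenever $i_1<\ldots<i_k$.

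**Lemma 1.** *It is decidable whether a linear system is unbounded.*

*Proof.* By Gordan's theorem, the inequalities for a given $n$ are unsolvable iff some non-trivial, non-negative combination of their left sides is identically zero. Given such a combination, let $y_h$ be the total weight of the instances of inequality $h$. Let $w_i(h,l)$ be the weight of those instances in which $i_l=i$. Define the cone
$$C=\Big\{w\geq0\ \Big|\ \sum_{h}\sum_{l=1}^{k}w(h,l)\,\lambda_{h,l}=0\Big\}.$$
Then:

(i) $y\geq0$, $y\neq0$, $\sum_hy_h\lambda_{h,0}=0$, and every $w_i$ is in $C$;

(ii) $\sum_iw_i=\bar y$, where $\bar y(h,l)=y_h$;

(iii) $\sum_{j\leq i}w_j(h,l+1)\leq\sum_{j<i}w_j(h,l)$, for all $i$, $h$, and $l<k$.

Conversely, (i)–(iii) yield such a combination. For $x\in[0,y_h)$, let $i_l(x)$ be the least $i$ with $\sum_{j\leq i}w_j(h,l)>x$. By (iii), $i_1(x)<\ldots<i_k(x)$. Give each instance of inequality $h$, as its weight, the measure of the set of those $x$ that produce its indices.

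Given (ii), condition (iii) is equivalent to its mirror image
$$\sum_{j\geq i}w_j(h,l)\leq\sum_{j>i}w_j(h,l+1).$$

We claim that (i)–(iii) can be met for some $n$ iff there are $y$ as in (i), with $\bar y\in C$, and vectors $u_1,\ldots,u_{pk},u'_1,\ldots,u'_{pk}\in C$ such that:

- the union of the supports of the $u_i$ is the support of $\bar y$, and likewise for the $u'_i$;
- for $l<k$, if $u_i(h,l+1)>0$ then $u_j(h,l)>0$ for some $j<i$;
- for $l<k$, if $u'_i(h,l)>0$ then $u'_j(h,l+1)>0$ for some $j<i$.

This is a first order sentence about the reals, so the claim proves the lemma.

(*Only-if Part*) Scan the $w_i$ from left to right, and keep those that enlarge the union of the supports seen so far. Padded with zero vectors, they are the $u_i$. A scan from right to left gives the $u'_i$.

(*If Part*) For small $\varepsilon>0$, the vector $\rho=\bar y-\sum_i\varepsilon^i(u_i+u'_i)$ is non-negative, and hence lies in $C$. Consider the sequence
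$$\varepsilon u_1,\ \ldots,\ \varepsilon^{pk}u_{pk},\quad\underbrace{\rho/N,\ \ldots,\ \rho/N}_{N},\quad\varepsilon^{pk}u'_{pk},\ \ldots,\ \varepsilon u'_1.$$
It satisfies (i) and (ii). For small $\varepsilon$, (iii) holds on the first segment, because a non-zero left side has higher order in $\varepsilon$ than the right side. The mirror condition holds on the last segment for the same reason.

Let $y_h>0$. The same comparison of orders shows that the difference $\sum_{j\leq i}(w_j(h,l)-w_j(h,l+1))$ is positive at both ends of the middle segment. In between it varies linearly, so it has a positive lower bound that does not depend on $N$. For large $N$ this bound exceeds $\rho(h,l+1)/N$, which gives (iii) on the middle segment. If $y_h=0$, (iii) is trivial. ∎

### 7.3 Appendix C

We use three standard facts [6,11].

- All real closed fields satisfy the same first order sentences and admit quantifier elimination.
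- (*Definable choice*) For every formula $\theta(x,y)$ there is a total function $F$, definable without parameters, such that $\exists x\,\theta(x,y)\to\theta(F(y),y)$ holds in every real closed field.
- If $\Phi$ is unbounded, then some elementary extension of the domain contains an indiscernible $\Phi$-chain $(a_i)_{i\in\mathbb Q}$. This follows from Ramsey's theorem and compactness.

Here a sequence is *indiscernible over* a set $K$ if all its increasing tuples of the same length satisfy the same formulas with parameters in $K$. An interval of an indiscernible sequence is indiscernible over the members outside that interval.

For non-zero elements of a real closed field $\mathbb F$, we write $x\asymp y$ if $1/N<|x/y|<N$ for some $N\in\mathbb N$. An element is *infinite* if it exceeds every natural number. If the non-zero terms of a finite sum are pairwise unrelated by $\asymp$, then the term of largest absolute value, called *dominant*, determines the sign of the sum.

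For a tuple $t$ of positive elements and an integer vector $e$, we write $t^e$ for the corresponding monomial. We call $t$ *independent over* a subfield $K$ if no $t^e$ with $e\neq0$ is $\asymp$ to an element of $K$.

**Lemma 2.** *Let $t$ be independent over $K$, and let $\theta(t)$ hold, where $\theta$ has parameters in $K$. Then there are finitely many positive $b_h\in K$ and integer vectors $e_h$ such that every $b_ht^{e_h}$ is infinite, and every positive tuple $T$ with $\bigwedge_hb_hT^{e_h}>1$ satisfies $\theta$.*

*Proof.* We may assume that $\theta$ is quantifier-free. Each of its non-zero polynomials has a dominant term $cT^e$ at $t$. If the polynomial has $n$ terms, its sign is fixed by the inequalities $|c|T^e>n|c'|T^{e'}$, one for each other term $c'T^{e'}$. These inequalities have the required form. ∎

*Proof of Proposition 5.* The existence of a chain of a given length is decidable, so the constraints that are not unbounded can be enumerated. It remains to give certificates of unboundedness that can be checked by an algorithm.

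**The reals.** Let $\Phi(x_1,\ldots,x_k)$ be quantifier-free, with polynomials of degree at most $\delta$. A *certificate* consists of a function $F(s,t)$ definable without parameters, an integer $N\geq1$, and a conjunction $\Psi$ of inequalities $s^{e_0}t_1^{e_1}\cdots t_k^{e_k}>N$, such that:

1. for all positive reals, $\Psi$ implies $\Phi(F(s,t_1),\ldots,F(s,t_k))$;
2. for every $n$, there are positive $s,t_1,\ldots,t_n$ such that $\Psi(s,t_{i_1},\ldots,t_{i_k})$ holds for all increasing indices.

A certificate clearly implies that $\Phi$ is unbounded. Condition 1 is a first order sentence. By taking logarithms and rescaling, Condition 2 says that a linear system is unbounded, and Lemma 1 decides this.

Suppose now that $\Phi$ is unbounded. Take an indiscernible $\Phi$-chain $(a_i)_{i\in\mathbb Q}$ in a real closed field $\mathbb F$. We construct a certificate in four steps.

*Step 1. (Choose a basis with rapidly growing ratios.)* Let $V$ be the $\mathbb F$-vector space of the functions $i\mapsto P(a_i)$, where $P$ is a polynomial of degree at most $\delta$. Let $\nu$ be its dimension, and fix a basis of monomials.

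The determinant of this basis at some $\nu$ distinct indices is non-zero. By indiscernibility, the same holds at any $\nu$ distinct indices. Hence, for any $\nu-1$ indices, there is a non-zero member of $V$ that vanishes there. It is unique up to a factor and has no other zeros. We take it to be given by a determinant, so that its coefficients are polynomials in the corresponding $a_i$.

Fix indices $\alpha_1<\ldots<\alpha_{\nu-1}<0$ and $1<\beta_2<\ldots<\beta_\nu$. For $j=1,\ldots,\nu$, let $\varphi_j$ be the polynomial that vanishes at the indices
$$\alpha_1,\ldots,\alpha_{j-1},\beta_{j+1},\ldots,\beta_\nu.$$
Its sign on the indices in $[0,1]$ is constant, and we make it positive. By their pattern of zeros at the $\alpha$'s, the $\varphi_j$ form a basis of $V$. We claim:

> (†) For $0\leq x<y\leq1$, the ratio $\varphi_{j+1}/\varphi_j$ is larger at $a_y$ than at $a_x$ by an infinite factor.

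The common zeros of $\varphi_j$ and $\varphi_{j+1}$ define a two-dimensional subspace of $V$. Choose $\alpha'$ just below $\alpha_j$ and $\beta'$ just above $\beta_{j+1}$, so that $[\alpha',\beta']$ contains no common zero. Let $\psi_1$ and $\psi_0$ be the members of the subspace that also vanish at $\alpha'$ and at $\beta'$, respectively. They form a basis of it.

On $(\alpha',\beta')$ the function $\eta=\psi_1/\psi_0$ is injective, since otherwise some $\psi_1-c\psi_0$ would have $\nu$ zeros. Its values form an indiscernible sequence, so it is strictly monotone. Up to constant factors,
$$\varphi_{j+1}=\psi_1-\eta(\alpha_j)\psi_0,\qquad\varphi_j=\psi_1-\eta(\beta_{j+1})\psi_0.$$

Let $A,B,C$ be the successive distances between $\eta(\alpha_j),\eta(x),\eta(y),\eta(\beta_{j+1})$. The factor in (†) equals $(1+B/A)(1+B/C)$. By indiscernibility, the second of two successive distances is either always at least the first, or always smaller. So $B\geq A$ or $B>C$, and the factor is at least 2. By subdividing $[x,y]$, the factor is at least $2^n$ for every $n$. This proves (†).

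*Step 2. (Only orders of magnitude matter.)* Let $I=(0,1)\cap\mathbb Q$, and let $K$ be the field generated by the coordinates of the $a_i$ with $i\notin I$. The sequence $(a_i)_{i\in I}$ is indiscernible over $K$, and the $\varphi_j$ have coefficients in $K$.

Every monomial $\mu$ of degree at most $\delta$ satisfies an equation $\mu=\sum_jc_{\mu j}\varphi_j$ at all the $a_i$. Solving at $\nu$ indices outside $I$ shows that $c_{\mu j}\in K$. Let $Z$ be the set of points that satisfy all these equations. On $Z^k$, each polynomial of $\Phi$ equals a sum
$$\sum c_{j_1\ldots j_k}\,\varphi_{j_1}(x_1)\cdots\varphi_{j_k}(x_k)\qquad\text{with coefficients in }K.$$

At an increasing tuple $(a_{i_1},\ldots,a_{i_k})$ from $I$, no two non-zero terms of this sum are related by $\asymp$. Suppose that two were, and that they differ in their $l$-th factor. By indiscernibility, they remain related when $i_l$ is slightly increased. By (†), however, this changes their ratio by an infinite factor or by its inverse.

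So each of these sums has a dominant term, unless all its coefficients are zero. It follows that:

> (‡) If $a'_i\in Z$, and $\varphi_j(a'_i)$ is positive and $\asymp\varphi_j(a_i)$ for all $i\in I$ and all $j$, then $(a'_i)_{i\in I}$ is a $\Phi$-chain.

*Step 3. (Parametrize the chain.)* Let $t_i$ be a maximal subtuple of $(\varphi_1(a_i),\ldots,\varphi_\nu(a_i))$ that is independent over $K$. By indiscernibility, we can use the same coordinates for all $i\in I$.

By maximality, for each $j$ there are $n_j\geq1$, a positive $\kappa_j\in K$, and a vector $e_j$ such that $\varphi_j(a_i)^{n_j}\asymp\kappa_jt_i^{e_j}$. These data, and an integer $N_0$ bounding the ratios, can be chosen independently of $i$. Apply definable choice to the formula
$$x\in Z\ \wedge\ \bigwedge_j\Big(\varphi_j(x)>0\ \wedge\ 1/N_0<\varphi_j(x)^{n_j}/(\kappa_jT^{e_j})<N_0\Big).$$
We get a function $F_1(c,T)$, where $c$ is a tuple of parameters from $K$. By (‡), $(F_1(c,t_i))_{i\in I}$ is a $\Phi$-chain.

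Fix $i_1<\ldots<i_k$ in $I$. The concatenated tuple $\mathbf t=(t_{i_1},\ldots,t_{i_k})$ is independent over $K$. Indeed, suppose that a monomial in $\mathbf t$ is $\asymp$ to an element of $K$ and has a factor $t_{i_l}^e$ with $e\neq0$. Moving $i_l$ slightly, we find $t_i^e\asymp t_{i'}^e$ for two distinct indices. The interval $[0,1]$ is indiscernible over the coefficients of the $\varphi_j$. Therefore $t_i^e\asymp t_0^e$, where $t_0$ is formed in the same way from $a_0$. But $t_0^e\in K$, which contradicts the independence of $t_i$.

*Step 4. (Parametrize the constants.)* Apply Lemma 2 to the formula $\Phi(F_1(c,T_1),\ldots,F_1(c,T_k))$ at $\mathbf t$. We get a tuple $b=(b_h)$ from $K$ and vectors $\mathbf e_h$ such that every $b_h\mathbf t^{\mathbf e_h}$ is infinite and the following formula holds:
$$\chi(c,b):\quad\forall\,\mathbf T>0\ \Big(\bigwedge_hb_h\mathbf T^{\mathbf e_h}>1\ \to\ \Phi(F_1(c,T_1),\ldots,F_1(c,T_k))\Big).$$

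Let $s$ be a maximal subtuple of $b$ that is independent over $\mathbb Q$. A positive power of each $b_h$ is $\asymp$ to a monomial in $s$. As in Step 3, definable choice gives functions of $s$, definable without parameters, whose values $c'=F_2(s)$ and $b'$ satisfy $\chi(c',b')$, with $b'_h$ positive and $\asymp b_h$.

Every $b'_h\mathbf t^{\mathbf e_h}$ is still infinite. Putting $F(S,T)=F_1(F_2(S),T)$, we therefore have
$$\Phi(F(s,t_{i_1}),\ldots,F(s,t_{i_k})).$$

The tuple $(s,\mathbf t)$ is independent over $\mathbb Q$, because $s$ is so, $s$ lies in $K$, and $\mathbf t$ is independent over $K$. Lemma 2, applied over $\mathbb Q$, yields monomials that are infinite at $(s,\mathbf t)$. Let $\Psi$ state that they all exceed a sufficiently large integer $N$. Then Condition 1 holds in $\mathbb F$. By indiscernibility over $K$, $\Psi$ holds for $s$ and all increasing tuples from $I$, so Condition 2 also holds in $\mathbb F$. Condition 1, and Condition 2 for each $n$, are first order sentences. Hence they hold in $\mathbb R$, and we have a certificate.

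**The integers.** Write $\Phi$ as a Boolean combination of congruences modulo some $\mu$ and of inequalities $\lambda_h(x_1,\ldots,x_k)>c_h$, where the $\lambda_h$ are homogeneous with integer coefficients. A *certificate* consists of an integer point $a$ and signs $\varepsilon_h\in\{-,0,+\}$ such that:

1. the real constraint $\Psi$ stating that every $\lambda_h$ has sign $\varepsilon_h$ is unbounded;
2. $\Phi$ becomes true when the inequalities with $\varepsilon_h=+$ are taken to be true, those with $\varepsilon_h=-$ are taken to be false, and all other atoms are evaluated at $(a,\ldots,a)$.

Both conditions are decidable, the first by the real case.

Given a certificate, $\Psi$ has rational chains of every length, since it is linear. Multiply such a chain by a large positive multiple of $\mu$ times its common denominator, and add $a$ to each member. The result is a $\Phi$-chain.

Conversely, let $\Phi$ be unbounded, and let $(a_i)_{i\in\mathbb Q}$ be an indiscernible $\Phi$-chain in an elementary extension of $\mathbb Z$. All the $a_i$ have the same residues modulo $\mu$. On increasing tuples, each $\lambda_h$ is always above all integers, or always below all integers, or always equal to one integer $\kappa_h$. Let $\varepsilon_h$ be $+$, $-$, or $0$, respectively.

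In the last case, moving one index at a time shows that the contribution of each argument of $\lambda_h$ does not depend on its index. Hence $\lambda_h(a_0,\ldots,a_0)=\kappa_h$. By elementarity, some integer point $a$ has the residues of $a_0$ and satisfies the same equations. This gives Condition 2. Finally, $(a_i-a)$ is a $\Psi$-chain in the extension. So $\mathbb Z$, and hence $\mathbb R$, contains $\Psi$-chains of every finite length, which is Condition 1. ∎
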